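# Sparse Preference Frame Models are recoverable down to the Kesten–Stigum threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Preference Frame Model (PFM) prescribes only the fraction of each node's expected edges that goes to each community. Wan and Meilă recovered its communities at logarithmic degree and left sparser graphs open. We treat bounded degrees, with no assumption on the rank of the matrix of edge probabilities. We ask only that these probabilities lie below a small constant and that an eigenvalue $\lambda$ of the frame be isolated. If all expected degrees equal $d$, a polynomial time algorithm does better than chance whenever $d\lambda^2>1$. This is the Kesten–Stigum threshold of the Stochastic Block Model (SBM). For arbitrary bounded degree sequences, average degree $\lambda^{-2}+1$ in each community suffices. For two symmetric communities with equal degrees, we find the exact asymptotic minimax mis-clustering rate at every $d$ and $\lambda$. It equals the Bayes error of the SBM and is attained in polynomial time. The algorithms tolerate a small linear number of adversarial edge changes.

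## 1 Introduction

Sharp thresholds for community recovery in sparse graphs are known for the SBM and for its low rank relatives [1, 3, 15, 20, 23]. Wan and Meilă [24] proposed a much weaker notion of community structure: the random walk on the expected graph should project to a Markov chain on the communities. Their PFM has order $n^2$ free parameters. They showed that spectral clustering works on it at degree of order $\log n$. They also pointed out an obstacle below that degree. Sparse graphs call for regularization, and regularization destroys the linear constraints that define the model.

We show that the sharp theory of the SBM nevertheless extends to the PFM at bounded degree. In the symmetric two-community case with equal degrees, the additional parameters cost nothing, either in the threshold or in the best achievable error. The proof uses only neighborhoods of bounded radius and never bounds the norm of a noise matrix. It therefore also gives a short proof of the threshold for the SBM itself.

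## 2 The Preference Frame Model at bounded degree

A *frame* is the transition matrix $R$ of an irreducible reversible Markov chain on $[K]$, with stationary distribution $\rho$. Let $S\in[0,1]^{n\times n}$ be symmetric, and put $d_i=\sum_jS_{ij}$, $D=\operatorname{diag}(d_i)$ and $P=D^{-1}S$. Following [24], $S$ is a *PFM* with frame $R$ and clusters $C_1,\dots,C_K$ if

$$\sum_{j\in C_l}P_{ij}=R_{kl}\qquad\text{for all } k,l\in[K] \text{ and } i\in C_k. \tag{1}$$

The random graph $A$ contains each edge $\{i,j\}$, $i\ne j$, independently with probability $S_{ij}$.

On vectors that are constant on each cluster, $P$ acts as $R$. Since $P$ is self-adjoint for the inner product weighted by $D$, it also preserves their orthogonal complement. Its eigenvalues on that complement are called *spurious*. We fix an eigenvalue $\lambda\neq1$ of $R$.

**Assumption 1.** $1/\Delta\le d_i\le\Delta$ for all $i$, and the average of $d_i$ over each cluster is at least $d$.

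**Assumption 2.** No spurious eigenvalue lies in $(\lambda-\gamma,\lambda+\gamma)$.

**Assumption 3.** $S_{ij}\le\delta$ for all $i,j$.

Assumption 2 is an identifiability condition. For instance, $R^{\otimes m}$ satisfies (1) for $m$ independent partitions at once. The gap $\gamma>0$ may be arbitrarily small, and any number of spurious eigenvalues may exceed $|\lambda|$. In Assumption 3, $\delta$ is a small constant, so $S$ may be supported on a graph of bounded degree.

We observe a graph $\tilde A$ that differs from $A$ in at most $\delta n$ edges. The changes may depend on $S$ and $A$, but not on the coins of the algorithm.

**Conventions.** We write $\langle x,y\rangle=\frac1n\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the usual Frobenius norm. Clipping each coordinate to $[-b,b]$ is denoted $[x]_b$.

Constants may depend on $R,\lambda,d,\Delta,\gamma$ and on accuracy parameters already fixed, but never on $n$ or $S$. The number $\delta$ is chosen last, and $o(1)$ refers to $\delta\to0$. This forces $n\to\infty$, because $n\ge1/(\Delta\delta)$. "W.h.p." means with probability at least $1-e^{-\kappa n}$, for a constant $\kappa>0$ and all small enough $\delta$.

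We decrease $\gamma$ so that no other eigenvalue of $R$ lies within $\gamma$ of $\lambda$. Let $\Pi$ be the spectral projection of $P$ for $\lambda$. Its range consists of vectors that are constant on clusters. The matrix $D\Pi$ is symmetric and positive semidefinite, and $\|\Pi\|,\|D\Pi\|\le\Delta$. The cluster volumes $\sum_{i\in C_k}d_i$ are proportional to $\rho_k$, so $|C_k|\ge\rho_kn/\Delta^2$. Hence $\|v\|_\infty\le C\|v\|$ whenever $v$ is constant on clusters.

## 3 The algorithm and main results

Given a weight function $w$ and a length $\ell$, the *path matrix* of a graph is

$$M_{ij}=\sum_{i=i_0,i_1,\dots,i_\ell=j} w(\deg i_0)\prod_{s=1}^{\ell-1}w(\deg i_s-1),$$

where the sum is over self-avoiding paths.

> **Algorithm 1**
>
> **Input:** $\tilde A$ and $R,\lambda,d,\Delta,\gamma$. The weights and constants are specified in the proofs.
>
> 1. Hold out each edge independently with probability $\eta$. The held-out edges form $\tilde A^1$, and the others form $\tilde A^0$.
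> 2. Compute the path matrix of $\tilde A^0$. Let $V$ be the span of its left singular vectors with singular value at least $t^\ell$. Let $Q$ be the orthogonal projection onto $V^\perp$.
> 3. Estimate $D\Pi$ by a matrix $\hat F$ built from counts of small trees in $\tilde A^1$.
> 4. Use a semidefinite program and Gaussian rounding to find a bounded vector $y$ with a large value of
> $$J(y)=\langle y,\hat Fy\rangle-4\alpha\|y\|^2-2\Lambda\|Qy\|^2.$$
> Normalize and clip $y$ to obtain $x\in[-1,1]^n$.
> 5. Convert $x$ into labels by a local rule (Section 7 for Theorem 1, Section 8 for Theorem 2).

**Theorem 1 (Recovery threshold).** *Suppose that*

$$\lambda^2d^2>\min(\Delta,\;d+1). \tag{2}$$

*There are $c,\delta>0$ and a randomized polynomial time algorithm with the following property. For every PFM with frame $R$ satisfying Assumptions 1–3, with probability at least $1-e^{-\delta n}$, it outputs a set $\hat C$ such that*

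$$\max_{k,l}\left(\frac{|\hat C\cap C_k|}{|C_k|}-\frac{|\hat C\cap C_l|}{|C_l|}\right)\ge c .$$

If all expected degrees equal $d$, we take $\Delta=d$, and (2) becomes $d\lambda^2>1$. For unequal degrees, (2) holds whenever $d\ge\lambda^{-2}+1$, however large $\Delta$ is.

For the second theorem, let $K=2$, $R_{11}=R_{22}=(1+\lambda)/2$ and $d_i=d$ for all $i$. The clusters then have equal sizes, and we encode them by $\sigma\in\{\pm1\}^n$. The mis-clustering rate of an estimate $\hat\sigma\in\{\pm1\}^n$ is $p_{err}=\frac12(1-|\langle\hat\sigma,\sigma\rangle|)$.

The *broadcast tree* is a Galton–Watson tree with Poisson($d$) offspring. Its root has a uniform sign, and each child keeps its parent's sign with probability $(1+\lambda)/2$. Suppose we see the shape of the first $k$ generations, and the signs in generation $k$, each flipped independently with probability $(1-s)/2$. Let $p_k(d,s)$ be the Bayes error for the sign of the root, and put

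$$p^*(d,\lambda)=\lim_{k\to\infty}p_k(d,1).$$

It is known that $p^*<1/2$ exactly when $d\lambda^2>1$ [8, 18].

**Theorem 2 (Exact minimax error).** *Let $d>0$ and $0<\gamma\le|\lambda|<1$. Consider the two-cluster PFMs just described that satisfy Assumptions 2 and 3. Let $\varepsilon>0$.*

*(a) There are $\delta>0$ and a randomized polynomial time algorithm that, on every such model, achieves $p_{err}\le p^*(d,\lambda)+\varepsilon$ with probability at least $1-e^{-\delta n}$.*

*(b) For every $\delta>0$ and all large even $n$, every estimator has $\mathbb E\,p_{err}\ge p^*(d,\lambda)-\varepsilon$ on some such model, even when $\tilde A=A$.*

The model in (b) is the SBM. It is thus asymptotically least favorable in the class, at every degree. In particular, the threshold $d\lambda^2=1$ is sharp for this frame.

### 3.1 Proof outline and main ideas

The argument has three steps.

First, we find a subspace $V$ of dimension about $\varepsilon n$ that nearly contains a vector correlated with the clusters. The correlation does not deteriorate as $\varepsilon\to0$. The dimension is controlled by the Frobenius norm of $M$, which is a local quantity. We may use regularized weights here, although they break (1), because $V$ is allowed to contain many irrelevant directions.

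Second, we select the right direction with the held-out edges. They are too sparse to estimate $D\Pi$ in operator norm. They do estimate each fixed quadratic form with exponentially small failure probability, which is enough for a union bound over $V$. This step uses the unregularized $P$.

Third, for Theorem 2, we turn the estimate into noisy labels whose law depends on a node only through its cluster. Belief propagation then behaves as it does in the SBM.

### 3.2 The candidate subspace and the spurious eigenvalues

Attach the coins of step 1 to all pairs of nodes, so that they also split $A$ into $A^0$ and $A^1$. In Propositions 3–5 we assume (2). We fix $\eta>0$ small enough that (2) still holds with $(1-\eta)d$ and $(1-\eta)\Delta$ in place of $d$ and $\Delta$.

**Proposition 3 (A small subspace).** *There are $w$, $t$ and $c_0>0$ with the following property. For every $\beta>0$ there is $b$ such that, for every $\varepsilon>0$, some choice of $\ell$ gives w.h.p.:*

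*(i) There is a vector $x^*$ with $\|x^*\|\le1$, $\|x^*\|_\infty\le b$, $\|Qx^*\|\le\beta$ and $\langle x^*,D\Pi x^*\rangle\ge c_0$.*

*(ii) Every point of the unit ball of $V$ is within $\varepsilon$ of a set $\mathcal N$ that depends only on $A^0$ and has at most $e^{\varepsilon n}$ points.*

**Proposition 4 (Estimating the projection).** *Let $F\in\{\Pi,D\Pi\}$ and $\alpha>0$. From $\tilde A^1$ one can compute in polynomial time a matrix $\hat F$, with absolute row and column sums at most a constant $B$, that has the following property. For every $b$ there is $\kappa>0$ such that, if $\mathcal N\subset[-b,b]^n$ is determined by $A^0$ and the model and $|\mathcal N|\le e^{\kappa n}$, then w.h.p.*

$$|\langle y,(\hat F-F)x\rangle|\le\alpha\|x\|\|y\|+\alpha\qquad\text{for all }x,y\in\mathcal N .$$

**Proposition 5 (Selection).** *There is $c>0$ such that, for every $\varepsilon>0$, the constants in steps 2–4 can be chosen to give w.h.p. $\|\Pi x\|\ge c$ and $\operatorname{dist}(x,\mathcal Y)\le\varepsilon$. Here $\mathcal Y\subset[-1,1]^n$ depends only on $A^0$, and $|\mathcal Y|\le e^{\varepsilon n}$.*

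The last proposition concerns the *tree of $S$*. Its vertices have types in $[n]$. A vertex of type $i$ has a Poisson($S_{ij}$) number of children of type $j$, independently over $j$. The root $o$ has a uniform type unless stated otherwise. We write $|v|$ for the generation of $v$, and $f(v)$ for the entry of $f\in\mathbb R^n$ at the type of $v$.

In the setting of Theorem 2, (1) says that this tree with the signs $\sigma(v)$ is exactly the broadcast tree. When $d\lambda^2>1$, the Kesten–Stigum limit [14]

$$W=\lim_{k\to\infty}(d\lambda)^{-k}\sum_{|v|=k}\sigma(v)$$

exists in $L^2$.

**Proposition 6 (Removing the spurious part).** *In the setting of Theorem 2, let $d\lambda^2>1$ and $\varepsilon>0$. There is a real polynomial $q(z)=\sum_kq_kz^k$, depending only on $d,\lambda,\gamma,\varepsilon$, with the following property. Let $h\in[-1,1]^n$, and give the vertices of the tree conditionally independent signs $\xi_v$ with means $h(v)$. Then*

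$$Y=\sum_kq_kd^{-k}\sum_{|v|=k}\xi_v\qquad\text{satisfies}\qquad\mathbb E\big(Y-\langle h,\sigma\rangle W\big)^2\le\varepsilon .$$

## 4 Related work

**Earlier results and ideas used here.** The one deep result we import is due to Yu and Polyanskiy [25, Theorem 4]. They show that the belief propagation recursion on the broadcast tree converges in distribution to the same limit from every nontrivial symmetric initialization. Consequently,

$$\lim_{k\to\infty}p_k(d,s)=p^*(d,\lambda)\qquad\text{for every }s\in(0,1]. \tag{3}$$

We use (3) only for Theorem 2(a). Refining a weak estimate by belief propagation, and the argument for the lower bound, follow Mossel, Neeman and Sly [19].

Path matrices go back to Massoulié [15]. Paths of constant length appear in [2, 6, 16], and our vector $x^*$ is modeled on the test vectors of [16]. Hopkins and Steurer [13] used held-out edges to validate candidate solutions. Guédon and Vershynin [10] combined a union bound with a semidefinite program on sparse graphs. The clipped Gaussian rounding is from Charikar and Wirth [4]. Our weights for unequal degrees are a form of the regularization studied by Qin and Rohe [22].

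### 4.1 Related models

For the SBM, the Kesten–Stigum threshold was predicted in [5], where it is also conjectured to be the limit for efficient algorithms. It was reached in [1, 3, 15, 20], and recently by the Bethe Hessian [7]. It is information-theoretically sharp for two [18] and three [21] symmetric communities. The degree-corrected SBM is treated in [11], and adversarial edge changes in [6, 16]. For the SBM itself, the conclusion of Theorem 2(a) is due to [19, 25] without adversarial changes, and to Hopkins, Hua, Mohanty, Rajaraman and Steurer [12] with them.

The closest sharp result we know for general $S$ is that of Stephan and Massoulié [23]. Their main theorem needs $S$ to have rank $n^{o(1)}$, delocalized eigenvectors, and $n\max S_{ij}=n^{o(1)}$. Theorems 1 and 2 need none of these conditions.

**A different enlargement of the SBM.** Moitra, Perry and Wein [17] let an adversary see the graph and make any number of changes that agree with the clusters. This strictly raises the threshold. Theorem 2 shows that the freedom left by (1) at equal degrees does not raise it.

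### 4.2 A comparison of the recovery conditions on an example

Divide $n/2$ points into groups of a large constant size $m$. Let $P_0$ move to a uniform point of the same group with probability $3/4$, and to a uniform point overall otherwise. Take the symmetric two-cluster frame with $\lambda=1/2$, and let $S=5\,R\otimes P_0$.

Here $d\lambda^2=1.25$ and $S_{ij}<4/m$. The spurious eigenvalues are $3/4$, $3/8$ and $0$.

**Wan and Meilă [24]** need logarithmic degrees and dominant frame eigenvalues. Here the degree is 5, and $n/(2m)-1$ spurious eigenvalues exceed $\lambda$.

**Stephan and Massoulié [23]** need small rank, as do the SBM results. Here the rank is $n/m$.

**Minimum bisection** has the wrong target. A bisection along groups cuts about $1/8$ of the edges, while the true clusters cut about $1/4$.

**Theorem 2** applies with $\gamma=1/8$. It gives error at most $p^*(5,1/2)+\varepsilon$ once $m$ is large enough.

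## 5 Conclusion

With an isolated frame eigenvalue and small edge probabilities, the constraints (1) suffice for recovery at the Kesten–Stigum threshold when degrees are equal. For two symmetric clusters they also determine the minimax error.

Two questions remain open. For that frame with arbitrary bounded degrees, we locate the worst-case critical average degree only within $[\lambda^{-2},\lambda^{-2}+1]$. We also do not determine the exact error for other frames. Finally, the algorithm takes the frame as input, and its constants are far from practical.

## 6 Local structure and the proofs of Propositions 3 and 4

**Lemma 7.** *Let $f$ be a function of a random graph with independent edges and at most $Cn$ expected edges. Suppose that changing one edge changes $f$ by at most $C/n$. Then $\mathbb P(|f-\mathbb Ef|>s)\le2e^{-\kappa n}$, with $\kappa=\kappa(C,s)>0$.*

**Proof.** Reveal the pairs one at a time. The Doob martingale has increments at most $C/n$. A pair with edge probability $p$ contributes conditional variance at most $pC^2/n^2$, so the total is at most $C^3/n$. Freedman's inequality [9] gives the bound $2\exp\big(-s^2n/(2C^3+2Cs/3)\big)$. ∎

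**Lemma 8.** *Fix $r$ and $m$. The radius-$r$ balls in $A$ around any $m$ distinct nodes can be coupled with independent trees of $S$ having these root types. With probability $1-o(1)$, the balls are disjoint and equal the first $r$ generations, with node names equal to types.*

**Proof.** Explore breadth first. Suppose $s$ nodes have been seen when node $i$ is explored. The Bernoulli and Poisson variables at $i$ can be coupled to disagree with probability at most $\sum_jS_{ij}^2\le\Delta\delta$. The probability that either process reaches a name already seen is at most $2s\delta$.

The first $r+1$ generations have bounded expected size. With probability $1-o(1)$ they therefore have at most $\delta^{-1/3}$ vertices. Up to that size, the total failure probability is $O(\delta^{1/3})$. ∎

**Proof of Proposition 3.** The graph $A^0$ is a PFM with matrix $(1-\eta)S$ and the same $P$. Within this proof, $S,D,d_i,d,\Delta$ denote the quantities multiplied by $1-\eta$. This only rescales $c_0$, and the degrees remain bounded below.

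Fix a unit vector $\nu$ in the range of $\Pi$. Then $S\nu=\lambda D\nu$. Since $\nu$ is constant on clusters, $\bar d:=\langle\nu,D\nu\rangle\ge d$.

*The weights.* For a cutoff $L$, we choose as follows.

- If $\lambda^2d^2>\Delta$, let $w(m)=\mathbf 1_{m\le L}$ and $\chi=\Delta$.
- Otherwise, let $w(m)=\mathbf 1_{m\le L}/(m+d+1)$ and $\chi=1/(4d+4)$.

Let $N_i$ be Poisson($d_i$). Define diagonal matrices $a,a'$ by $a_i=\mathbb E\,w(N_i+1)$ and $a_i'=\mathbb E\,w(N_i+1)^2$. These entries lie between a positive constant and 1. In both cases,

$$d_ia_i'=\mathbb E[N_iw(N_i)^2]\le\chi. \tag{4}$$

Consider the ratio $|\lambda|\bar d/\langle\nu,a^{-1}\nu\rangle$ with $L=\infty$. In the first case it is at least $|\lambda|d>\sqrt\chi$. In the second, Jensen's inequality gives $1/a_i\le d_i+d+2$, so by (2) the ratio is at least

$$\frac{|\lambda|\bar d}{\bar d+d+2}\ge\frac{|\lambda|d}{2d+2}>\sqrt\chi .$$

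The $a_i$ converge uniformly as $L\to\infty$. We can therefore fix a finite $L$ and constants $\theta>\sqrt\chi$ and $c_1>0$ such that

$$|\lambda|\bar d-\theta\langle\nu,a^{-1}\nu\rangle\ge c_1. \tag{5}$$

Fix also $t'$ and $t$ with $\sqrt\chi<t'<t<\theta$.

*A deterministic vector.* The matrix $T=aS$ is self-adjoint for $\langle x,a^{-1}y\rangle$, and its spectrum lies in $[-\Delta,\Delta]$. Let $\mu$ be its spectral measure at $\nu$ for this inner product. Put

$$g(s)=(s\operatorname{sgn}\lambda-\theta)_+,\qquad g_k(s)=s^{-k}g(s),\qquad f_k=g_k(T)\nu ,$$

with $g_k(0)=0$. Then $Tf_{k+1}=f_k$ and $\|f_k\|\le C\theta^{-k}$. Since $\int s\,d\mu=\lambda\bar d$, (5) gives $\int g\,d\mu\ge c_1$. Using $D\nu=\lambda^{-1}a^{-1}T\nu$, we get

$$\langle f_0,D\nu\rangle=\lambda^{-1}\int s\,g(s)\,d\mu(s)\ge\theta c_1. \tag{6}$$

*A martingale.* On the tree of $S$, let $N_u$ be the number of children of $u$. Let $\omega(v)$ be the product of $w(N_u)$ over the strict ancestors $u$ of $v$. Set

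$$X_k(f)=\sum_{|v|=k}\omega(v)f(v).$$

This sum has at most $L^k$ nonzero terms. For $h\ge0$, the symmetry of $S$ and (4) give

$$\mathbb E\sum_{|v|=k}\omega(v)^2h(v)=\langle\mathbf 1,(a'S)^kh\rangle\le\langle\mathbf 1,a'^{-1}(a'S)^kh\rangle=\langle(a'S)^k\mathbf 1,a'^{-1}h\rangle\le C\chi^k\langle\mathbf 1,h\rangle. \tag{7}$$

For a vertex $u$ of type $i$, the variable $w(N_u)\sum_{v\text{ child of }u}f(v)$ has mean $(Tf)_i$ and second moment at most $L^2(Pf^2)_i$. These variables are conditionally independent within a generation. Hence $X_k(f_k)$ is a martingale, and (7) gives

$$\mathbb E\big(X_{k+1}(f_{k+1})-X_k(f_k)\big)^2\le C\chi^k\|f_{k+1}\|^2\le C'(\chi/\theta^2)^k .$$

So the martingale is Cauchy in $L^2$, uniformly over the models. After multiplying $g$ by a positive constant, we may assume that its $L^2$ norm is at most $1/4$. By (6), $\mathbb E[X_k(f_k)\,(D\nu)(o)]\ge c_2$ for a constant $c_2>0$ and all $k$.

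*Bounded approximations.* By (7) and Cauchy–Schwarz, $\mathbb EX_k(f)^2\le C(L\chi)^k\|f\|^2$. Replace $g_k$ by a sufficiently close polynomial on $[-\Delta,\Delta]$, chosen independently of $S$. This replaces $f_k$ by a vector $z_k$ with $\|z_k\|\le C\theta^{-k}$, such that $Z_k=X_k(z_k)$ is within $2^{-k}$ of $X_k(f_k)$ in $L^2$. The row sums of $T$ and the entries of $\nu$ are bounded. Hence $\|z_k\|_\infty$ and $|Z_k|$ are at most a constant $b_k$.

Given $\beta$, take $k$ large and put $b=b_k$. For every $\ell\ge k$ we have $|Z_\ell-[Z_\ell]_b|\le|Z_\ell-Z_k|$, and therefore

$$\|Z_\ell-[Z_\ell]_b\|_{L^2}\le\beta/4,\qquad\|[Z_\ell]_b\|_{L^2}\le1/2,\qquad\mathbb E\big[[Z_\ell]_b\,(D\nu)(o)\big]\ge c_2/2 .$$

Note that $b$ does not depend on $\ell$.

*Transfer to the graph.* Let $M$ and $\tilde M$ be the path matrices of $A^0$ and $\tilde A^0$. Their row sums are at most $L^\ell$.

Changing one edge changes a bounded number of rows. Indeed, an affected path has an endpoint of that edge among its non-final nodes, and all non-final nodes of a path of nonzero weight have degree at most $L+1$.

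Put $x^*=[Mz_\ell]_b$. Lemmas 7 and 8 give, w.h.p.,

$$\|x^*-Mz_\ell\|\le\beta/3,\qquad\|x^*\|\le1,\qquad\langle x^*,D\nu\rangle\ge c_2/3,\qquad\|M\|_F^2\le C\chi^\ell n .$$

The last bound is (7) with $h=\mathbf 1$, and its constant does not depend on $\ell$. By Cauchy–Schwarz, $\langle x^*,D\Pi x^*\rangle\ge\langle x^*,D\nu\rangle^2/\bar d\ge c_2^2/(9\Delta)$.

The matrices $M$ and $\tilde M$ agree outside a set $U$ of $o(n)$ rows, so $\|(M-\tilde M)z_\ell\|=o(1)$. Also $\|Q\tilde Mz_\ell\|\le t^\ell\|z_\ell\|\le C(t/\theta)^\ell$. This proves (i) for all large $\ell$.

For (ii), let $V'$ be the span of the left singular vectors of $M$ with singular value at least $t'^\ell$. Then $\dim V'\le C(\chi/t'^2)^\ell n$. A point of the unit ball of $V$ has the form $\tilde Mz$ with $\|z\|\le t^{-\ell}$. It differs from $Mz$ only on $U$, so it is within $(t'/t)^\ell$ of the unit ball of $V'+\mathbb R^U$.

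That ball has an $\varepsilon/2$-net of at most $(1+4/\varepsilon)^{\dim V'+|U|}$ points. Let $\mathcal N$ be the union of these nets over all $e^{o(n)}$ sets $U$ of the permitted size. This proves (ii) for large $\ell$. ∎

We return to the original $S$. W.h.p. $A^0$ has at most $\Delta n$ edges, and we assume this whenever we condition on $A^0$. Given $A^0$, the edges of $A^1$ are independent, with probabilities

$$S'_{ij}=\frac{\eta S_{ij}(1-A^0_{ij})}{1-(1-\eta)S_{ij}}\quad(i\ne j),\qquad S'_{ii}=0 .$$

By Assumption 3,

$$S'_{ij}\le2\eta S_{ij},\qquad\sum_{i,j}|S'_{ij}-\eta S_{ij}|=o(n). \tag{8}$$

**Proof of Proposition 4.** By Assumption 2, $\Pi=\phi(P)$ with $\phi(s)=(1-|s-\lambda|/\gamma)_+$. The matrix $P$ is conjugate, by $D^{1/2}$, to a symmetric contraction. Approximate $\phi$ by a polynomial on $[-1,1]$, and then $1/s$ by a polynomial on $[1/\Delta,\Delta]$. This shows that $F$ is within $\alpha/2$, in operator norm, of a fixed linear combination of words

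$$\Phi=D^{m_0}SD^{m_1}\cdots SD^{m_k},\qquad k,m_0,\dots,m_k\ge0.$$

For one word, let $H$ be the tree formed by a path $u_0,\dots,u_k$ with $m_s$ extra leaves at $u_s$. Let $r$ be its number of edges. Then $\Phi_{ij}$ is the sum of $\prod_{uv\in H}S_{\varphi(u)\varphi(v)}$ over all maps $\varphi$ from the vertices of $H$ to $[n]$ with $\varphi(u_0)=i$ and $\varphi(u_k)=j$.

For a graph $G$, count the injective homomorphisms $H\to G$ with these endpoints whose image nodes all have degree at most $L$. Let $\hat\Phi_{ij}(G)$ be $\eta^{-r}$ times this count. Here $L$ is a new cutoff. The row and column sums of $\hat\Phi(G)$ are bounded. Changing one edge of $G$ changes it by a bounded amount in entrywise $\ell^1$ norm.

The matrix $\mathbb E[\hat\Phi(A^1)\mid A^0]$ differs from $\Phi$ for three reasons.

- *Non-injective maps are omitted.* Their total weight is $O(\delta n)$. To see this, root $H$ and sum out its vertices from the leaves upward. Each nonroot vertex costs at most $\Delta$, except for one that must repeat the image of a remaining vertex and costs at most $\delta$.
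- *$S$ is replaced by $S'/\eta$.* Make the replacement one edge of $H$ at a time. By (8), the entrywise $\ell^1$ error is $o(n)$.
- *High degrees are excluded.* Given that a copy of $H$ is present, Markov's inequality shows that it is excluded with probability $O(1/L)$. The error lies entrywise between $0$ and $O(1/L)\,\Phi$, so its operator norm is $O(1/L)$.

Let $\hat F(G)$ be the same linear combination of the $\hat\Phi(G)$, with $L$ large. Then

$$\mathbb E[\hat F(A^1)\mid A^0]=F+E_1+E_2,\qquad\|E_1\|\le\alpha,\qquad\sum_{i,j}|(E_2)_{ij}|=o(n).$$

Nothing so far depends on $b$.

For fixed $x,y\in[-b,b]^n$, Lemma 7 puts $\langle y,\hat F(A^1)x\rangle$ within $\alpha/2$ of its conditional mean, except with probability $2e^{-3\kappa n}$ for some $\kappa>0$. Take a union bound over pairs in $\mathcal N$. Finally, set $\hat F=\hat F(\tilde A^1)$. This changes every such bilinear form by $o(1)$. ∎

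## 7 The selection step and the proof of Theorem 1

**Proof of Proposition 5.** Let $F=D\Pi$. We fix the constants in the following order.

1. Put $\alpha=c_0/15$. Take $\hat F$ and $B$ from Proposition 4, and let $B'=B+\Delta$, so that $\|\hat F-F\|\le B'$.
2. Take $\Lambda\ge\max\{2(2\alpha+B'+B'^2/\alpha),\ 4\Delta/\varepsilon^2\}$.
3. Take $\beta$ with $3\Lambda\beta^2\le\alpha$, and then $b$ from Proposition 3.
4. Take $b'\ge b$ so large that $|\mathbb EJ(g)-\mathbb EJ([g]_{b'})|\le\alpha/2$ for every centered Gaussian vector $g$ with coordinate variances at most $b^2$. This is possible because the matrix of $J$ has norm at most $B+4\alpha+2\Lambda$.
5. Take $\kappa$ from Proposition 4 for the bound $b'$. Apply Proposition 3 with an accuracy $\varepsilon'\le\min(\kappa,\varepsilon/2)$ such that $\Lambda(b'\varepsilon')^2\le\alpha$. This gives $\ell$ and $\mathcal N$.

Apply Proposition 4 to the set $\{[b'v]_{b'}:v\in\mathcal N\}$. Every $y\in[-b',b']^n$ is within $r=\|Qy\|+b'\varepsilon'$ of a point $y'$ of this set, because clipping does not increase the distance to $y$. Hence, simultaneously for all such $y$,

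$$\begin{aligned}|\langle y,(\hat F-F)y\rangle|&\le\alpha\|y'\|^2+\alpha+B'r(2\|y\|+r)\\&\le3\alpha\|y\|^2+\alpha+\tfrac12\Lambda r^2\\&\le3\alpha\|y\|^2+2\alpha+\Lambda\|Qy\|^2.\end{aligned}\tag{9}$$

In particular, $J(x^*)\ge c_0-9\alpha-3\Lambda\beta^2\ge5\alpha$.

Now maximize $\mathbb EJ(g)$ over centered Gaussian vectors with $\mathbb Eg_i^2\le b^2$ for all $i$. This is a semidefinite program in the covariance matrix. Its value is at least $5\alpha$, since $x^*x^{*T}$ is feasible. Solving it to accuracy $\alpha/2$ gives $\mathbb EJ([g]_{b'})\ge4\alpha$.

The function $J$ is bounded by a constant on $[-b',b']^n$, so a sample has $J([g]_{b'})\ge3\alpha$ with probability bounded below. Let $y$ be the best of $n$ independent samples of $[g]_{b'}$. W.h.p. $J(y)\ge3\alpha$, and then (9) gives

$$\langle y,Fy\rangle\ge\alpha+\alpha\|y\|^2+\Lambda\|Qy\|^2 .$$

So $u=y/\|y\|$ satisfies $\langle u,D\Pi u\rangle\ge\alpha$ and $\|Qu\|^2\le\Delta/\Lambda\le\varepsilon^2/4$. In particular, $u$ is within $\varepsilon$ of $\mathcal N$.

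Let $v=D\Pi u$. Then $\|v\|_\infty\le C_1$ for a constant $C_1$. Put $b_0=\max(1,2C_1/\alpha)$ and $x=[u]_{b_0}/b_0$. Since $\frac1n\sum_i|u_i-[u_i]_{b_0}|\le1/b_0$,

$$C_1\|\Pi x\|\ge\langle\Pi x,v\rangle=\langle x,v\rangle\ge\frac{\alpha}{2b_0}.$$

This bound does not depend on $\varepsilon$. Let $\mathcal Y$ be the image of $\mathcal N$ under the 1-Lipschitz map $z\mapsto[z]_{b_0}/b_0$. ∎

**Proof of Theorem 1.** Take $c$ from Proposition 5. Take $\hat\Pi$, $B$ and $\kappa$ from Proposition 4, with $F=\Pi$, $b=1$ and $\alpha=c\min_k\rho_k/(12\Delta^2)$. Then apply Proposition 5 with $\varepsilon\le\min\{\kappa/2,\ \alpha/(B+\Delta)\}$.

Apply Proposition 4 to $\mathcal Y$ together with the $K$ cluster indicators. W.h.p.,

$$|\langle\mathbf 1_{C_k},(\hat\Pi-\Pi)x\rangle|\le3\alpha\qquad\text{for every }k.$$

So the average of $\hat\Pi x$ over $C_k$ is within $c/4$ of the value $v_k$ that $\Pi x$ takes on $C_k$.

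We have $\max_k|v_k|\ge c$. Also $\sum_k\rho_kv_k=0$, because $\lambda\ne1$. Hence two of the cluster averages of $\hat\Pi x$ differ by at least $c/2$.

Put each node $i$ in $\hat C$ independently with probability $\frac12\big(1+(\hat\Pi x)_i/B\big)$. Hoeffding's inequality gives the theorem, with $c/(8B)$ in place of $c$. ∎

## 8 Belief propagation and the proof of Theorem 2

In this section $P=S/d$ is symmetric and doubly stochastic, and $\Pi h=\langle h,\sigma\rangle\sigma$. Given the shape of the tree of $S$, each vertex has a uniformly distributed type.

**Proof of Proposition 6.** Now let $X_k(f)=d^{-k}\sum_{|v|=k}f(v)$. Put $\Gamma_0(f)=f(o)$ and $\Gamma_j(f)=X_j(f)-X_{j-1}(Pf)$ for $j\ge1$.

For $j\ge1$ these are martingale differences, so terms with different $j$ are orthogonal. The variance formula for compound Poisson sums gives $\mathbb E\Gamma_j(f)^2=d^{-j}\|f\|^2$. Telescoping gives

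$$X_k(f)=\sum_{j\le k}\Gamma_j(P^{k-j}f),\qquad\langle h,\sigma\rangle W=\sum_{j\ge0}\Gamma_j(\lambda^{-j}\Pi h).$$

Let $q^{[j]}(s)=\sum_{k\ge j}q_ks^{k-j}$. The randomness of the signs $\xi_v$ contributes variance at most $\sum_jd^{-j}q_j^2$, and $q_j=q^{[j]}(0)$. Therefore

$$\mathbb E\big(Y-\langle h,\sigma\rangle W\big)^2\le\sum_{j\ge0}d^{-j}\Big(\|q^{[j]}(P)-\lambda^{-j}\Pi\|^2+q^{[j]}(0)^2\Big). \tag{10}$$

Decrease $\gamma$ so that $r=|\lambda|-\gamma>d^{-1/2}$. Consider the three disjoint closed discs in $\mathbb C$ with diameters

$$[-2,\ \lambda-\gamma/2],\qquad[\lambda-\gamma/4,\ \lambda+\gamma/4],\qquad[\lambda+\gamma/2,\ 2].$$

Their boundary circles lie in $\{|z|\ge r\}$. The point $0$ and all eigenvalues of $P$ lie inside the discs, at distance at least $\gamma/4$ from the circles. Of these points, only $\lambda$ is in the middle disc.

By Runge's theorem, for any $\alpha>0$ there is a polynomial $q$ within $\alpha$ of 1 on the middle disc and within $\alpha$ of 0 on the other two. By symmetry under conjugation, we may take its coefficients real.

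Let $s$ be $0$ or an eigenvalue of $P$. Integrating over the three circles,

$$q^{[j]}(s)=\frac1{2\pi i}\oint\frac{q(z)\,dz}{z^j(z-s)} .$$

If $q$ is replaced by the indicator of the middle disc, the integral equals $\lambda^{-j}\mathbf 1_{s=\lambda}$. Thus

$$|q^{[j]}(s)-\lambda^{-j}\mathbf 1_{s=\lambda}|\le C\alpha r^{-j}\qquad\text{for all }j\ge0,$$

with $C$ independent of $\alpha$. Since $dr^2>1$, the sum in (10) is $O(\alpha^2)$. ∎

**Proof of Theorem 2(a).** If $d\lambda^2\le1$, then $p^*=1/2$ and there is nothing to prove. Otherwise fix $d_0<d$ with $d_0\lambda^2>1$.

*A rule on the broadcast tree.* We claim that $\mathbb E[\sigma(o)\operatorname{sgn}W]\ge s_0$ for some $s_0>0$, on all broadcast trees of mean degree $d'\in[d_0,d]$. Here $\operatorname{sgn}0=0$.

Flipping the odd generations reduces the claim to $\lambda>0$. Each child then copies its parent with probability $\lambda$ and otherwise draws a fresh sign. In this construction $W$ is nondecreasing in $\sigma(o)$. So $\mathbb E[\sigma(o)\operatorname{sgn}W\mid N_o]\ge0$, where $N_o$ is the degree of the root. Given $N_o$, the variable $\sigma(o)W$ is a sum of $N_o$ independent terms with mean $1/d'$ and uniformly bounded variance. By Chebyshev's inequality, the conditional expectation is at least $1/2$ at some fixed large value of $N_o$. That value has probability bounded below, which proves the claim.

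By (3), choose $k$ with $p_k(d,s_0)\le p^*+\varepsilon$. The function $p_k$ is continuous in the degree. We can therefore choose $\eta>0$ so that $d'=(1-\eta)d\ge d_0$ and $p_k(d',s_0)\le p^*+2\varepsilon$.

On the tree of degree $d'$, let $W_v$ be the Kesten–Stigum limit of the subtree at $v$. Take the values $\operatorname{sgn}W_v$ for $|v|=k$, and replace zeros by fair coins. The result is the signs of generation $k$, flipped independently with a common probability at most $(1-s_0)/2$. Hence some function $\psi\in[-1,1]$ of the shape of the first $k$ generations and of the values $\operatorname{sgn}W_v$ satisfies

$$\mathbb E[\sigma(o)\psi]\ge1-2p^*-4\varepsilon .$$

By symmetry, we may take $\psi$ odd in these values.

*A rule on the graph.* Take $c$ from Proposition 5 for this $\eta$. Put

$$c_1=\eta d\,e^{-2\eta d},\qquad m_0=c_1|\lambda|c/2 .$$

Let $h\in[-1,1]^n$ be deterministic, and suppose $m=\langle h,\sigma\rangle$ has $|m|\ge m_0$.

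On the tree of $(1-\eta)S$, compute the statistic $Y_v$ of Proposition 6 in the subtree of each vertex $v$ of generation $k$. For $\tau>0$, the value $\operatorname{sgn}(Y_v)\mathbf 1_{|Y_v|>\tau}$ equals $\operatorname{sgn}(mW_v)$ unless

$$0<|W_v|\le2\tau/m_0\qquad\text{or}\qquad|Y_v-mW_v|\ge\tau .$$

Choose $\tau$ small, and then choose the polynomial $q$, so that the expected number of such exceptional vertices is at most $\varepsilon/4$. Neither choice depends on $h$ or $S$. Apply $\psi$ to the thresholded values.

For a graph $G$ and signs $\xi\in\{\pm1\}^n$, let $\Psi_i(G,\xi)$ be the result of this rule on the ball of radius $k+\deg q$ around $i$. Set it to 0 if the ball is not a tree or contains a node of degree above a large constant $L$. Each $\Psi_i$ depends on boundedly many signs. Extend it multilinearly to $[-1,1]^n$, which amounts to averaging over independent signs with the given means. Define

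$$\operatorname{ov}(G,h)=\frac1n\sum_i\sigma_i\Psi_i(G,h),\qquad\overline{\operatorname{ov}}(h)=\mathbb E\operatorname{ov}(A^0,h).$$

For $L$ large, Lemma 8 gives

$$|\overline{\operatorname{ov}}(h)|\ge1-2p^*-5\varepsilon\qquad\text{whenever }|\langle h,\sigma\rangle|\ge m_0. \tag{11}$$

Because of the degree cutoff, one edge or one coordinate affects boundedly many $\Psi_i$. So $\operatorname{ov}$ changes by at most $C/n$ per edge and is $C$-Lipschitz in $h$.

*The final labels.* For a graph $G$, let $x^G_j=x_{j'}$ if $\{j,j'\}$ is a connected component of $G$ with two nodes, and let $x^G_j=0$ otherwise. The map $x\mapsto x^G$ is 1-Lipschitz. Changing one edge of $G$ changes at most four coordinates of $x^G$.

Obtain $x$ and $\mathcal Y$ from Proposition 5, with an accuracy $\varepsilon'\le c/2$ that is small relative to all constants fixed so far. This is possible because $c$ does not depend on $\varepsilon'$. Output independent signs $\hat\sigma_i$ with means $\Psi_i(\tilde A^0,x^{\tilde A^1})$.

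Let $y\in\mathcal Y$ be within $\varepsilon'$ of $x$. We show that w.h.p. each step in the chain

$$\langle\hat\sigma,\sigma\rangle\approx\operatorname{ov}(\tilde A^0,x^{\tilde A^1})\approx\operatorname{ov}(A^0,y^{A^1})\approx\operatorname{ov}(A^0,c_1Py)\approx\overline{\operatorname{ov}}(c_1Py) \tag{12}$$

has error at most $\varepsilon$. The first step is Hoeffding's inequality. The second follows from the Lipschitz bounds.

For the third, condition on $A^0$ and fix $y\in\mathcal Y$. By (8), replacing $A^1$ with an independent sample $G$ from $\eta S$ changes the conditional mean of $\operatorname{ov}(A^0,y^{A^1})$ by $o(1)$. In the tree of $\eta S$, a root of type $j$ has a single child, of type $j'$ and itself childless, with probability $c_1P_{jj'}$. By Lemma 8, any bounded number of coordinates of $y^G$ are therefore within $o(1)$, in total variation, of independent variables with means $c_1(Py)_j$. By multilinearity, the conditional mean is $\operatorname{ov}(A^0,c_1Py)+o(1)$. Lemma 7 and a union bound over the at most $e^{\varepsilon'n}$ points of $\mathcal Y$ complete this step.

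For the fourth, note that $\|P\|_F^2\le\delta n/d$. Thus $P$ has $o(n)$ singular values above $\delta^{1/4}$, and the set $P[-1,1]^n$ contains a deterministic $\varepsilon'$-net of size $e^{o(n)}$. Lemma 7, a union bound and the Lipschitz property give the fourth step simultaneously for all $y\in[-1,1]^n$.

Finally, $|\langle c_1Py,\sigma\rangle|=c_1|\lambda||\langle y,\sigma\rangle|\ge m_0$. By (11) and (12), $|\langle\hat\sigma,\sigma\rangle|\ge1-2p^*-9\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

**Proof of Theorem 2(b).** We adapt the argument of [19] to clusters of exactly equal size. Let $\sigma$ be a uniform balanced sign vector, and let $S_{ij}=d(1+\lambda\sigma_i\sigma_j)/n$. All spurious eigenvalues are 0, so these models belong to the class for large $n$. In this proof $o(1)$ refers to $n\to\infty$. It suffices to treat deterministic estimators $\hat\sigma(A)$.

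Fix $k\ge1$. Let $i$ be a uniform node, and let $I$ be the set of nodes at distance less than $k$ from $i$. With probability $1-o(1)$, each cluster has $(e^{-d}/2+o(1))n$ isolated nodes. Let $U$ be a uniform set of $\lfloor\sqrt n\rfloor$ isolated nodes other than $i$. Let $\mathcal F$ be generated by $A$, $i$, $U$ and the signs outside $I\cup U$.

Put $\phi(s)=[s/\varepsilon]_1$, so that $|s|\le\varepsilon+s\phi(s)$. Dropping the nodes of $I\cup U$ from $\langle\hat\sigma,\sigma\rangle$ changes it by $o(1)$ in probability and makes it $\mathcal F$-measurable. Hence

$$\mathbb E|\langle\hat\sigma,\sigma\rangle|\le\varepsilon+\mathbb E\big[\phi(\langle\hat\sigma,\sigma\rangle)\hat\sigma_i\sigma_i\big]\le\varepsilon+\mathbb E\big|\mathbb E[\sigma_i\mid\mathcal F]\big|+o(1). \tag{13}$$

The product $\prod_{u<v}(1-S_{uv})$ is the same for all balanced $\sigma$. So, given $\mathcal F$, the law of $(\sigma_u)_{u\in I}$ is proportional to

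$$\binom{|U|}{\big(|U|+\Sigma-\sum_{u\in I}\sigma_u\big)/2}\prod_{\text{edges }uv\text{ meeting }I}\frac{1+\lambda\sigma_u\sigma_v}{1-S_{uv}},$$

where $\Sigma=\sum_{u\in I\cup U}\sigma_u$ is $\mathcal F$-measurable.

In probability, the ball around $i$ has bounded size and $\Sigma=o(|U|)$. The binomial coefficient and the denominators are therefore constant up to a factor $1+o(1)$. What remains is the posterior on the broadcast tree given the signs of generation $k$.

By Lemma 8, the right side of (13) tends to $\varepsilon+1-2p_k(d,1)$. Thus $\mathbb E\,p_{err}\ge p_k(d,1)-\varepsilon/2-o(1)$ on average over $\sigma$, uniformly in the estimator. Taking $k$ large proves (b). ∎
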